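# Probabilistic Context-Free Grammars Pay for Confident Parsing in Perplexity

Claude

*Autonomous unpublished manuscript*

*Smith and Johnson (2007) showed that the parse posterior of any weighted context-free grammar (WCFG) is also the posterior of a probabilistic one (PCFG). That PCFG may be a poor model of the sentences themselves. We ask whether latent annotation can repair this, so that one grammar serves as both parser and language model. If only the best parse has to be kept, it always can. If the PCFG must also be confident in that parse, it cannot. For a WCFG with three nonterminals, any annotated PCFG that favors the better parse of each length-n sentence by odds γ > 1 loses a constant factor in per-word perplexity on uniformly random text, unless it has exponentially many annotations. The factor is unbounded in γ, and its logarithm is within a constant multiple of what is achieved with no annotation at all. We also determine the cost of approximation. To match a posterior within δ nats per word and a finite-state language model within ε nats per word, $\exp(\tilde\Theta(1/\varepsilon\delta))$ annotations are sufficient and, in the worst case, necessary.*

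## Introduction

A generative grammar does two jobs. It ranks the analyses of a sentence, and it says how probable the sentence is. A discriminative grammar does only the first. Smith and Johnson (2007), extending Chi (1999) and Abney, McAllester, and Pereira (1999), proved that the first job does not separate the two kinds of model, since every WCFG has the parse posterior of some PCFG. They concluded that, when the features are fixed, the advantage of discriminative parsers comes from the way they are estimated.

This leaves open why the estimation criterion should matter so much. Joint estimation asks one set of parameters to do both jobs, whereas conditional estimation in effect gives the sentences a separate model (Minka 2005). If the two jobs compete only for parameters, a larger grammar should end the competition. The usual way to enlarge a grammar is to split its nonterminals, by lexicalization or by latent annotation (Matsuzaki, Miyao, and Tsujii 2005; Petrov et al. 2006). Can a sufficiently refined PCFG, then, parse like a given WCFG and also predict sentences like a given language model?

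We show that the answer depends on how much of the parser must be kept.

- **The best parse costs nothing in the limit.** For every WCFG and every finite-state language model, some annotated PCFG returns a best parse of the former and comes arbitrarily close to the perplexity of the latter (Theorem 2).
- **Confidence has a cost that annotation does not remove.** Requiring any fixed odds in favor of the better parse can force a constant loss per word, even with exponentially many annotations and a uniform language model. We determine this loss up to an absolute constant (Theorem 3). When the odds must be exact, changing the shapes of the trees does not bound the loss either (Theorem 4).
- **Approximation is always possible but can be exponentially expensive.** Theorems 1 and 5 give bounds that agree up to logarithmic factors in the exponent.

All of the lower bounds are unconditional. Section 5 shows that the usual chain-structured models do not suffer the loss in Theorem 3.

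## 1. Weighted and Annotated CFGs

A WCFG $G_\Theta$ is a context-free grammar $G=\langle N,S,\Sigma,R\rangle$ with a positive weight on each rule. The *score* $s_\Theta(\tau)$ of a tree is the product of the weights of its rule occurrences. For a sentence $x$, let $Z_x$ be the sum of the scores of its parses and $M_x$ their maximum. We assume that every $Z_x$ is finite and that the empty string is not a sentence. Unary and empty rules are allowed. The *posterior* is $\mathrm P_\Theta(\tau\mid x)=s_\Theta(\tau)/Z_x$.

An *$m$-annotation* of $G$ is a PCFG with nonterminals $X[j]$, for $X\in N$ and $1\le j\le m$, whose rules become rules of $G$ when the indices are erased. Its start symbol is drawn from a distribution over the $S[j]$. We write $\mathrm P(\tau)$ for the total probability of the indexed versions of $\tau$, and $\mathrm P(x)$ for the probability of a sentence.

Let $\mathrm P_n$ be the distribution of sentences conditioned on length $n$. Its per-word *perplexity* on text drawn from a distribution $Q_n$ on $\Sigma^n$ is $\exp(-\frac1n\mathbb E_{Q_n}\log \mathrm P_n(x))$. This exceeds the optimum by the factor $\exp(\frac1n\mathrm{KL}(Q_n\|\mathrm P_n))$. Logarithms are natural. We will use the standard inequality

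$$\mathrm{KL}(\mu\|\nu)\ \ge\ \mu(T)\log\frac1{\nu(T)}-\log 2\qquad\text{for every event }T. \tag{1}$$

A *finite-state language model* $Q$ is a probabilistic finite automaton without empty transitions, with $|Q|$ states. Markov models of every order are examples.

### 1.1 Known conversions

We rely on three published facts.

**(F1)** If the scores of a WCFG have a finite positive total, dividing by that total gives the tree distribution of a PCFG on the same useful rules (Chi 1999; Abney, McAllester, and Pereira 1999).

**(F2)** The numbers $Z_x$ grow at most exponentially in $|x|$ (Smith and Johnson 2007, proof of Theorem 1). Dividing scores by a large constant per terminal and applying (F1) therefore gives a PCFG with the same posterior. We call this the *Smith–Johnson conversion*.

**(F3)** Annotating each nonterminal with a pair of states of $Q$ gives a weighted grammar in which the score of every parse of $x$, summed over these states, is multiplied by $Q(x)$ (Nederhof and Satta 2003).

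Every sentence has a parse with $O(|x|)$ nodes. Together with (F2), this gives a constant $\Lambda\ge1$ such that

$$e^{-\Lambda|x|}\le M_x\le Z_x\le e^{\Lambda|x|}\qquad\text{for every sentence }x. \tag{2}$$

## 2. Approximate Posteriors and Best Parses

Fix $G_\Theta$ and a finite-state language model $Q$ that gives some sentence of $G$ positive probability. An annotation is an *$(\varepsilon,\delta)$-simulation* of the pair if, for every sentence $x$ of $G$ with $Q(x)>0$,

$$\mathrm P(x)\ge e^{-\varepsilon|x|}Q(x),$$

and the KL divergences between $\mathrm P(\cdot\mid x)$ and $\mathrm P_\Theta(\cdot\mid x)$, in both directions, are at most $\delta|x|$.

Ideally we would give $\tau$ the probability $Q(x)s_\Theta(\tau)/Z_x$. A grammar cannot in general divide by $Z_x$, but it can divide by the partition functions of bounded pieces of a tree. Dividing by slightly less leaves a small preference for good ways of assembling the pieces.

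**Theorem 1**
For every $G_\Theta$, $Q$, and $\varepsilon,\delta\in(0,\frac12]$, there is an $(\varepsilon,\delta)$-simulation with

$$m\le|Q|^2\exp\Big(O\Big(\frac1{\varepsilon\delta}\log\frac1{\varepsilon\delta}\Big)\Big).$$

The implied constant depends only on $G_\Theta$.

**Proof 1**
*Cutting a tree.* Fix an integer $L\ge2$ and process a parse from the bottom up. A terminal passes itself to its parent. A nonterminal node concatenates what its children pass, obtaining a string $\alpha\in(\Sigma\cup N)^*$. If $|\alpha|\ge L$, or the node is the root, the node is *cut* and passes only its own label. Otherwise it passes $\alpha$. All of these strings have length $O(L)$.

The cut nodes divide the parse into fragments. A fragment with root $X$ and frontier $\alpha$ has *type* $X\to\alpha$. Replacing each fragment by its type gives the *skeleton* of the parse.

Let $\mathcal F(X\to\alpha)$ be the set of partial derivations with expanded root $X$ and frontier $\alpha$ in which every other expanded node has a frontier shorter than $L$. Take a skeleton $\sigma$ and substitute any member of $\mathcal F(X\to\alpha)$ for each of its rules $X\to\alpha$. By induction from the leaves, the result has skeleton $\sigma$. Each parse with skeleton $\sigma$ arises in this way exactly once. The total score $Z_\sigma$ of these parses is therefore the product, over the rule occurrences of $\sigma$, of the total scores $Z(X\to\alpha)$ of the sets $\mathcal F(X\to\alpha)$. Each factor is finite because $Z_\sigma\le Z_x$.

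*Counting skeletons.* Let $|x|=n$. Every non-root internal node of a skeleton has at least $L$ children, so there are at most $n/(L-1)$ such nodes. A skeleton is thus specified by inserting into $x$ at most $2n/(L-1)$ brackets of $a=|N|+1$ kinds. The number of skeletons of $x$ is at most

$$\sum_{j\le 2n/(L-1)}\binom{n+j}{j}a^j\le(aL)^{2n/(L-1)}\Big(1-\frac1L\Big)^{-(n+1)}\le e^{hn},\qquad h=\frac{2(1+\log aL)}{L-1}.$$

*The grammar.* Put $\beta=\varepsilon/(4\Lambda)$ and choose $L=O(\frac1{\varepsilon\delta}\log\frac1{\varepsilon\delta})$ so that $h\le\beta\delta$. Annotate each node with its string $\alpha$ and with a flag marking the root. This uses $e^{O(L)}$ indices, and the rules can check that they are correct. At a cut node, multiply the rule weight by $Z(X\to\alpha)^{\beta-1}$. A parse with skeleton $\sigma$ now has score $s_\Theta(\tau)Z_\sigma^{\beta-1}$, so the total for $x$ is

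$$Y_x=\sum_\sigma Z_\sigma^\beta,\qquad\text{where}\quad Z_x^\beta\le Y_x\le e^{hn}Z_x^\beta .$$

Apply (F3), and multiply by $e^{-(\beta\Lambda+h)}$ for each terminal. By (2), the total for $x$ then lies between $e^{-(2\beta\Lambda+h)n}Q(x)$ and $Q(x)$. The total over all sentences is at most one, so (F1) can only increase these values. Since $2\beta\Lambda+h\le\varepsilon$, we obtain $\mathrm P(x)\ge e^{-\varepsilon n}Q(x)$.

*The posterior.* The distribution of parses given a skeleton is unchanged. The posterior probability of a skeleton changes from $p_\sigma=Z_\sigma/Z_x$ to $q_\sigma=p_\sigma^\beta/W$, where $W=\sum_\sigma p_\sigma^\beta\in[1,e^{hn}]$. Hence $q_\sigma\ge e^{-hn}p_\sigma$, and $\mathrm{KL}(p\|q)\le hn\le\delta n$. Also $\log p_\sigma\ge\beta^{-1}\log q_\sigma$, so, writing $H$ for entropy,

$$\mathrm{KL}(q\|p)\le(\beta^{-1}-1)H(q)\le hn/\beta\le\delta n.\qquad\blacksquare$$

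Replacing sums by maxima preserves the parser's decisions exactly.

**Theorem 2**
For every $G_\Theta$, $Q$, and $\varepsilon>0$, there is an annotation with the following property. For every sentence $x$ with $Q(x)>0$, we have $\mathrm P(x)\ge e^{-\varepsilon|x|}Q(x)$, and every most probable parse of $x$ under $\mathrm P$ is a highest-scoring parse under $G_\Theta$.

**Proof 2**
Use the same cuts, with $\beta=\varepsilon/(4\Lambda)$ and $h\le\varepsilon/2$. For each type that occurs, select one fragment of maximum score. There are finitely many types, so an annotation recording each node's fragment and its position there can allow just the selected fragments. Raise all rule weights to the power $\beta$.

Each skeleton $\sigma$ now has one parse. Its score is $M_\sigma^\beta$, where $M_\sigma$ is the best original score with that skeleton. A best remaining parse is therefore a best original parse, and $M_x^\beta\le\sum_\sigma M_\sigma^\beta\le e^{hn}M_x^\beta$. Apply (F3), rescale, and apply (F1) as before. ■

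## 3. Confident Parsers

The PCFG of Theorem 2 makes the right decisions, but its preferences between skeletons weaken as $\varepsilon$ decreases. The following grammar shows that such weakening is unavoidable.

**Example 1**
Let $\Sigma=\mathbb Z_4\times\mathbb Z_4$, and write a letter as $a=(a',a'')$. We call the two components *tracks*. For $p,q\in\mathbb Z_4$, let $g(p,q)=1$ if $p+q\in\{2,3\}$, and let $g(p,q)=0$ otherwise. The rules $S\to A$ and $S\to B$ have weight one. For a parameter $\gamma>1$ and all letters $a_1,a_2,a_3$, include

$$A\to a_1\,A\,a_2\,a_3\ \text{ with weight }\gamma^{g(a_1',a_2')},\qquad B\to a_3\,a_2\,B\,a_1\ \text{ with weight }\gamma^{g(a_1'',a_2'')},$$

together with copies of these rules that omit the nonterminal on the right.

Each string of length $n=3k$ has exactly two parses, $\tau_A$ and $\tau_B$. Their scores are $\gamma^{f_A(x)}$ and $\gamma^{f_B(x)}$, where

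$$f_A(x)=\sum_{i=1}^k g(x'_i,x'_{n+1-2i}),\qquad f_B(x)=\sum_{i=1}^k g(x''_{n+1-i},x''_{2i}).$$

An annotation has *margin $\gamma$* on a set of sentences if, whenever one parse of such a sentence has the higher score, its probability is at least $\gamma$ times that of the other. Reproducing the posterior implies margin $\gamma$. The margin condition is much weaker, since it depends only on which parse is better.

Let $\ell=\lfloor n/8\rfloor$ and, with $i$ ranging over $(\ell,2\ell]$, put

$$u=(x'_i),\qquad v=(x''_{2i}),\qquad w=(x'_{n+1-2i}),\qquad z=(x''_{n+1-i}).$$

These four vectors lie in the disjoint position intervals

$$(\ell,2\ell],\quad(2\ell,4\ell],\quad(n-4\ell,n-2\ell],\quad(n-2\ell,n-\ell]. \tag{3}$$

Call all other track symbols the *background*. With $C(v,z)=\sum_i g(v_i,z_i)$, we have $f_A=s_0+C(w,u)$ and $f_B=t_0+C(v,z)$, where $s_0$ and $t_0$ depend only on the background.

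The tree $\tau_A$ has a constituent spanning $(\ell,n-2\ell]$, and $\tau_B$ has one spanning $(2\ell,n-\ell]$. Fix the background and sum over the index of that constituent. For any $m$-annotation, the probabilities $F_A=\mathrm P(\tau_A)$ and $F_B=\mathrm P(\tau_B)$ take the form

$$F_A=\sum_{j=1}^m a_j(u,v,w)\,b_j(z),\qquad F_B=\sum_{j=1}^m \bar a_j(v,w,z)\,\bar b_j(u), \tag{4}$$

with nonnegative inside and outside factors.

The idea of the lower bound is that neither parse can observe the other's score. Change $z$ so that $f_B$ just overtakes $f_A$. Then $F_A$ hardly moves, so $F_B$ must rise above it by the factor $\gamma$. Now change $u$ so that $f_A$ overtakes $f_B$, and repeat. After linearly many rounds the probability has grown exponentially, so it must have been very small at the start. The difficulty is that (4) has exponentially many terms, and some may be concentrated on a few sentences. The next lemma removes those terms without losing a factor of $m$ in each round.

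### 3.1 Ladders

Let $\mathcal V$ and $\mathcal U$ be finite sets with their uniform distributions. The *density* of a subset is its probability. A function $f:\mathcal V\times\mathcal U\to\mathbb Z$ is a *$(K,\theta,\kappa,\omega)$-ladder* if it satisfies two conditions.

1. For $0\le t\le K$, the probability $\Pr_u[f(v,u)=t]$ is independent of $v$ and is at least $\omega>0$.
2. For all $V\subseteq\mathcal V$ and $U\subseteq\mathcal U$ of density at least $\theta$, and all $0\le t<K$,
$$\Pr[V\times U\mid f=t+1]\ \ge\ \kappa\,\Pr[V\times U\mid f=t].$$

**Lemma 1**
Let $\gamma>1$, $\kappa=\gamma^{-1/8}$, and $K\ge2$, and let $f_1,f_2$ be $(K,\theta,\kappa,\omega)$-ladders. For $(u,v,w,z)$ in $\mathcal X=\mathcal U\times\mathcal V\times\mathcal V\times\mathcal U$, write $s=f_1(w,u)$ and $t=f_2(v,z)$. Suppose that $F_A,F_B$ have the form (4), that $F_A\ge\gamma F_B$ whenever $s>t$, and that $F_B\ge\gamma F_A$ whenever $t>s$. Put $F=F_A+F_B$ and

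$$J=\Big\lceil16K+\frac{8\log(m|\mathcal X|(4K+4))}{\log\gamma}\Big\rceil .$$

Then there is a set $E\subseteq\mathcal X$ of density at most $2mJ(K+1)\theta$ such that

$$\sum_{x\notin E,\ 0\le s,t\le K/2}F(x)\ \le\ 3\gamma^{1-K/4}\omega^{-2}\sum_{x\in\mathcal X}F(x).$$

**Proof 3**
We may assume that $\sum F=1$. Drop the zero terms in (4) and rescale the factors so that every $b_j$ and $\bar b_j$ has maximum one. Then $a_j,\bar a_j\le1$. Put $\eta=\gamma^{-2K}/(|\mathcal X|(4K+4))$, so that $m\kappa^J\le\eta$.

*Rounding.* For each $j$ and each $0\le i<J$, call $\{z:\kappa^{i+1}<b_j(z)\le\kappa^i\}$ a *bin*. Round $b_j$ down to $\kappa^{i+1}$ on this bin, and to zero outside all of its bins. The resulting function $\tilde F_A$ satisfies

$$\tilde F_A\le F_A\le\kappa^{-1}(\tilde F_A+\eta). \tag{5}$$

Define $\tilde F_B$ in the same way.

*Pruning.* Start with $U_2=\mathcal U$. As long as some bin meets $U_2$ in a nonempty set of density less than $\theta$, delete that set from $U_2$. Each bin is deleted at most once, so the density removed is at most $mJ\theta$.

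Let $U$ be a remaining nonempty intersection of a bin with $U_2$, and let $0\le t<K$. Consider the set of $v$ for which

$$\Pr_z[z\in U\mid f_2(v,z)=t+1]<\kappa\Pr_z[z\in U\mid f_2(v,z)=t].$$

Its density is less than $\theta$. Otherwise, averaging over it by condition 1 would contradict condition 2. Delete all of these sets from $\mathcal V$ to obtain $V_2$. This removes density at most $mJK\theta$.

Construct $U_1$ and $V_1$ in the same way from the $\bar b_j$ and $f_1$. Let $E$ be the complement of $U_1\times V_2\times V_1\times U_2$. Its density is as claimed.

*Climbing.* Fix $v\in V_2$ and $w\in V_1$. For $0\le s,t\le K$, let $\varphi(s,t)$ be the mean of $\tilde F_A\,1_{U_1}(u)1_{U_2}(z)$ conditioned on the levels $s,t$. Define $\psi(s,t)$ likewise from $\tilde F_B$. Under this conditioning $u$ and $z$ are independent, and each rounded $b_j$, restricted to $U_2$, is a nonnegative combination of indicators of the sets $U$ above. Hence

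$$\varphi(s,t)\le\kappa^{-1}\varphi(s,t+1),\qquad\psi(s,t)\le\kappa^{-1}\psi(s+1,t) \tag{6}$$

whenever the arguments are in range. The margin condition and (5) give

$$\varphi(s,t)\le\frac{\psi(s,t)+\eta}{\kappa\gamma}\ \ (t>s),\qquad\psi(s,t)\le\frac{\varphi(s,t)+\eta}{\kappa\gamma}\ \ (s>t). \tag{7}$$

For $1\le i\le K$, let $\Phi_i=\varphi(i,i-1)+\psi(i-1,i)$. If $i<K$, two applications of (6) and one of (7) give

$$\varphi(i,i-1)\le\kappa^{-2}\varphi(i,i+1)\le\gamma^{-5/8}\big(\psi(i,i+1)+\eta\big).$$

Adding the symmetric inequality yields $\Phi_i\le\gamma^{-5/8}(\Phi_{i+1}+2\eta)$. Therefore, for $i\le K/2+1$,

$$\Phi_i\le\Phi:=\gamma^{5/8-5K/16}\,\Phi_K+2K\eta .$$

*Summing.* Let $0\le s,t\le K/2$. If $t\le s+1$, move from $\varphi(s,t)$ to $\varphi(s,s+1)$ by (6) and then apply (7). If $t>s+1$, apply (7) first and then move from $\psi(s,t)$ to $\psi(t-1,t)$ by (6). In both cases $\varphi(s,t)\le\kappa^{-K/2}(\Phi+\eta)$, since $\kappa^2\gamma\ge1$. The same bound holds for $\psi$. By (5), the conditional mean of $F\,1_{U_1}1_{U_2}$ at these levels is at most

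$$2\kappa^{-K/2-1}(\Phi+2\eta)\le2\gamma^{1-K/4}\Phi_K+\gamma^{-K}/|\mathcal X|.$$

Condition 1 gives $\Phi_K\le\omega^{-2}\,\mathbb E_{u,z}F$. Summing over $(u,z)$ and then over $(v,w)$ bounds the required total by $2\gamma^{1-K/4}\omega^{-2}+\gamma^{-K}$, which suffices. ■

Next we show that the count $C$ is a ladder near its mean.

**Lemma 2**
Let $0<\xi\le\frac12$, $c=\xi/1000$, and $\theta=e^{-c^2\ell}$, with $\ell$ sufficiently large in terms of $\xi$. Let $V,U\subseteq\mathbb Z_4^\ell$ have density at least $\theta$, and put $\rho_t=\Pr[V\times U\mid C=t]$. Whenever $|t-\ell/2|\le2c\ell$, we have $\rho_t>0$ and $\rho_{t+1}\ge(1-\xi)^2\rho_t$.

**Proof 4**
For $y\in\{0,1\}^\ell$, draw $(v,u)$ uniformly subject to $g(v_i,u_i)=y_i$ for all $i$. Let $\mathcal R$ be the event $(v,u)\in V\times U$, and let $\rho(y)$ be its probability. Write $y^i$ for $y$ with bit $i$ flipped. We first show that if $\rho(y)>0$, there are numbers $d_i\ge0$ with

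$$\rho(y^i)\ge(1-2d_i)\rho(y),\qquad\sum_i d_i^2\le2\log\frac1{\rho(y)}. \tag{8}$$

The pairs $(p,q)$ with $g(p,q)=y_i$ are the edges of an 8-cycle on two copies of $\mathbb Z_4$. Thus $X_i=(v_i,u_i)$ is a uniformly random edge. Independently for each $i$, let $D_i$ be a random endpoint of $X_i$. Given $D=(D_i)$, the $X_i$ are independent, and each is uniform on the two edges at $D_i$. Moreover $v$ and $u$ are independent given $D$, because in each coordinate one of them is fixed.

Given $D$ and $\mathcal R$, let $B_i$ be the absolute difference between the probabilities of the two edges at $D_i$. Put $d_i=\mathbb E[B_i\mid\mathcal R]$. The law of $(X,D)$ given $\mathcal R$ has KL divergence $\log(1/\rho(y))$ from its unconditioned law. The chain rule, superadditivity of divergence from a product distribution, and Pinsker's inequality give

$$\tfrac12\sum_i\mathbb E[B_i^2\mid\mathcal R]\le\log(1/\rho(y)).$$

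Jensen's inequality now gives the second part of (8).

For the first part, fix $i$ and all $D_j$ with $j\ne i$. Let $\pi(p,q)$ be the probability of $\mathcal R$ when coordinate $i$ is replaced by $(p,q)$. By the independence of $v$ and $u$, this is a function of $p$ times a function of $q$. Each of the eight non-edges $(p,q)$ joins the ends of a unique path $e_1,e_2,e_3$ in the cycle, and $\pi(p,q)\pi(e_2)=\pi(e_1)\pi(e_3)$. Consequently

$$\pi(p,q)\ge\pi(e_2)-\big(\pi(e_2)-\pi(e_1)\big)_+-\big(\pi(e_2)-\pi(e_3)\big)_+ .$$

Every edge is the middle of exactly one such path, so

$$\sum_{\text{non-edges}}\pi\ \ge\ \sum_{\text{edges}}\pi-\sum_{\{e,e'\}\text{ adjacent}}|\pi(e)-\pi(e')| .$$

Averaged over the other $D_j$, these three sums equal $8\rho(y^i)$, $8\rho(y)$, and $16d_i\rho(y)$. This proves (8).

Let $\zeta=e^{-\xi^2\ell/32}$. If $\rho(y)\ge\zeta$, then by (8) and Cauchy–Schwarz the mean of $d_i$ over any set of at least $\ell/4$ coordinates is at most $\xi/2$. Take a uniform $y$ of weight $t\in[\ell/4,3\ell/4]$, and flip a random zero or a random one. The result is uniform of weight $t+1$ or $t-1$, respectively. Hence $\rho_{t\pm1}\ge(1-\xi)(\rho_t-\zeta)$, and so

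$$\rho_t\ge\zeta/\xi\quad\Longrightarrow\quad\rho_{t\pm1}\ge(1-\xi)^2\rho_t\ge e^{-4\xi}\rho_t. \tag{9}$$

Finally, $V\times U$ has density at least $\theta^2$, while Hoeffding's inequality gives $\Pr[|C-\ell/2|>2c\ell]\le2e^{-8c^2\ell}\le\theta^2/2$. Some $t$ in the stated range therefore has $\rho_t\ge\theta^2/2$. Every other level in the range is at most $4c\ell$ steps away. Since $\frac12e^{-(2c^2+16c\xi)\ell}\ge\zeta/\xi$ for large $\ell$, induction shows that the hypothesis of (9) holds throughout the range. ■

### 3.2 The cost of a margin

Our main result follows from the two lemmas. In the rest of this section, $Q_n$ is uniform on $\Sigma^n$ and $n$ is divisible by three.

**Theorem 3**
There is an absolute constant $c_0>0$ with the following property. For every $\gamma=e^\lambda>1$ there is a $c_1>0$ such that, for all large $n$, every $m$-annotation of Example 1 with $m\le e^{c_1n}$ and margin $\gamma$ on $\Sigma^n$ satisfies

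$$\tfrac1n\,\mathrm{KL}(Q_n\|\mathrm P_n)\ \ge\ c_0\min(\lambda,\lambda^2).$$

The Smith–Johnson conversion has $m=1$ and margin $\gamma$, and satisfies

$$\tfrac1n\,\mathrm{KL}(Q_n\|\mathrm P_n)\ \le\ \tfrac16\min(\lambda,\lambda^2).$$

**Proof 5**
Under $Q_n$, each of $f_A$ and $f_B$ is a sum of $k=n/3$ independent fair bits. The Smith–Johnson conversion has

$$\frac{\mathrm P_n(x)}{Q_n(x)}=\frac{(\gamma^{f_A}+\gamma^{f_B})/2}{((1+\gamma)/2)^k}\ \ge\ \frac{\gamma^{(f_A+f_B)/2}}{((1+\gamma)/2)^k}.$$

Its divergence is thus at most $k\log\cosh(\lambda/2)\le k\min(\lambda/2,\lambda^2/8)$, which gives the upper bound.

For the lower bound, take $\xi=\min(\lambda,1)/32$, so that $(1-\xi)^2\ge\gamma^{-1/8}$. Let $c$ and $\theta$ be as in Lemma 2. Put $K=\lfloor c\ell\rfloor$, $k_0=\lfloor k/2-K/4\rfloor$, and $c_1=c^2/20$.

Call a background *balanced* if $s_0$ and $t_0$ are both within $K/4$ of $(k-\ell)/2$. For such a background, set $f_1=f_A-k_0$ and $f_2=f_B-k_0$. Their levels $0,\dots,K$ correspond to values of $C$ within $2c\ell$ of $\ell/2$. For every fixed $v$, the count $C(v,\cdot)$ is binomial, and the standard lower bound on binomial coefficients gives each of these values probability at least

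$$\omega=e^{-16c^2\ell}/(\ell+1).$$

By Lemma 2, $f_1$ and $f_2$ are $(K,\theta,\gamma^{-1/8},\omega)$-ladders.

Apply Lemma 1 to (4) for each balanced background. Here $J=O_\gamma(n)$, so the exceptional set has density $O_\gamma(n^2)\,e^{c_1n-c^2\ell}=o(1)$. Let $T$ consist of the sentences that have a balanced background, avoid its exceptional set, and satisfy $0\le f_1,f_2\le K/2$. Hoeffding's inequality gives $Q_n(T)=1-o(1)$. Summing the conclusion of Lemma 1 over backgrounds gives

$$\mathrm P_n(T)\le3\gamma^{1-K/4}\omega^{-2}=\exp\big(-\lambda c\ell/4+32c^2\ell+O_\gamma(\log n)\big)\le e^{-\lambda c\ell/5},$$

because $32c\le\lambda/1000$. By (1), the divergence is at least $\lambda cn/50$ for large $n$. Thus $c_0=10^{-7}$ will do. ■

For large $\gamma$, the best attainable perplexity therefore exceeds the optimum by a power of $\gamma$. The proof also shows that the loss is not due to a few underestimated sentences. A set containing almost all sentences receives exponentially small probability.

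### 3.3 Other tree shapes

One might try to escape the loss by transforming the trees or by writing an unrelated grammar. If the odds between the two readings must be exact, the loss is still unbounded.

**Theorem 4**
Consider any PCFG over $\Sigma$ whose start symbol has two rules, one for each reading. Let $F_A(x)$ and $F_B(x)$ be the probabilities of generating $x$ by beginning with the first and the second. If $F_A(x)/F_B(x)=\gamma^{f_A(x)-f_B(x)}$ for every sentence of Example 1, then for all large $n$ the perplexity of $\mathrm P_n$ on $Q_n$ is at least $\gamma^{1/40000}$.

**Proof 6**
The function $F_A$ is computed by a fixed WCFG in Chomsky normal form (Goodman 1998, Section 2.6). In any of its trees, take a lowest node whose span contains one of the four intervals (3). Its split point lies inside every such interval that it contains, so it contains only one. It cannot meet the interval two places away, since it would then contain the one in between. Thus its span separates $u$ from $w$, or $v$ from $z$.

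It follows that $F_A(x)$ is at most a sum of $O(n^2)$ products of an inside and an outside weight, one for each nonterminal and separating span. Each product is itself at most $F_A(x)$.

Divide $F_A$, $F_B$, and the outside weights by $\mathrm P(\Sigma^n)$. Use Lemma 2 with $\xi=\frac12$ and $c=1/2000$. Suppose that at least half of the sentences have $\mathrm P_n(x)\ge\gamma^{-c\ell}$. Discard those for which any of $s_0$, $t_0$, $C(w,u)$, $C(v,z)$ differs from its mean by more than $n^{2/3}$. A constant fraction remain. Each has $|f_A-f_B|=o(n)$, and hence has an inside–outside product of at least $\gamma^{-c\ell-o(n)}$.

Group these sentences by the span, the nonterminal, and the integer part of the logarithm of the inside weight. That logarithm has magnitude $O(n)$, so some group has density $n^{-O(1)}$. Combining the inside of one member with the outside of another gives a sentence with $F_A\ge\gamma^{-c\ell-o(n)}$.

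Suppose that the group's span separates $v$ from $z$. Fix all other symbols so that the group contains a fraction $n^{-O(1)}$ of the pairs $(v,z)$. Both projections of this set of pairs have density at least $\theta$. By Lemma 2, their product contains a pair with $C(v,z)=\lfloor\ell/2+2c\ell\rfloor$. The resulting sentence has $f_B-f_A\ge2c\ell-o(n)$, so $F_B\ge\gamma^{c\ell-o(n)}>1$, which is impossible. If the span separates $u$ from $w$, choose $C(w,u)=\lceil\ell/2-2c\ell\rceil$ instead, with the same result.

Hence at least half of the sentences have $-\log\mathrm P_n(x)\ge c\ell\log\gamma$. The claim follows because $c\ell/(2n)\ge1/40000$ for large $n$. ■

## 4. The Number of Annotations

We now show that the product $\varepsilon\delta$ in Theorem 1 is necessary. This requires a ladder on which adjacent levels have very different scores.

**Example 2**
Keep the tree shapes of Example 1, but let each track have the alphabet $\{0,1,\bullet\}$. Split $A$ into $A_0$ and $A_1$, starting with $A_0$. In a rule $A_p\to a_1A_{p'}a_2a_3$, the bit $p'$ differs from $p$ exactly when $a_1'=a_2'=1$. The weight is $e$ if $p=1$ and $a_1'=\bullet$, and is one otherwise. Treat $B$ symmetrically, using the second track.

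**Theorem 5**
There is a constant $c_2>0$ such that the following holds for all large $n$ divisible by three and all $1\le\Delta\le c_2n$. There is a distribution $Q$ on $\Sigma^n$, with independent letters, such that every $m$-annotation of Example 2 with

$$\log m\le\frac{c_2n}{\log(n/\Delta)}\qquad\text{and}\qquad\mathrm{KL}\big(\mathrm P(\cdot\mid x)\,\|\,\mathrm P_\Theta(\cdot\mid x)\big)\le\Delta\ \text{ whenever }Q(x)>0$$

satisfies $\mathrm{KL}(Q\|\mathrm P)\ge c_2n/\Delta$.

**Proof 7**
Put $\ell=\lfloor n/8\rfloor$, $d=\lceil6\Delta\rceil$, $r=\lfloor\log_2(\ell/(2d))\rfloor$, $b=\lfloor\ell/(2r)\rfloor$, and $K=2^r-1$. Then $K=\Theta(n/\Delta)$ and $b=\Omega(n/\log(n/\Delta))$. By making $c_2$ small we may assume that $K$ exceeds any given constant.

*The distribution.* Among the derivation steps $i\in(\ell,2\ell]$, lay out stages $j=0,\dots,r-1$ in order. Stage $j$ has $b$ *bit steps* followed by $d2^j$ *counting steps*. These fit because $rb+dK\le\ell$. At a bit step, the entries of $u,v,w,z$ are independent fair bits, except that $v$ and $w$ have a 1 at the first step of each stage. At a counting step, $u$ and $z$ have $\bullet$. All other track symbols are 0. This defines $Q$. From now on $u,v,w,z$ denote only the entries at bit steps. Equation (4) still holds.

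The two parses have scores $e^{df(w,u)}$ and $e^{df(v,z)}$. Here binary digit $j$ of $f(v,z)$ is the inner product of $v$ and $z$, modulo 2, over stages $0,\dots,j$. Specifying $f$ is equivalent to specifying the inner product in each stage. Every stage of $v$ is nonzero, so $f(v,\cdot)$ is uniform on $\{0,\dots,K\}$. This gives condition 1 with $\omega=2^{-r}$.

*Condition 2.* For a set $I$ of stages, let $v_I$ be $v$ with all other stages set to zero. Expanding the indicator of $f=t$ in characters gives

$$\Pr[V\times U\mid f=t]=\sum_I\pm\,\mathbb E_v\big[1_V(v)\,\widehat{1_U}(v_I)\big],\qquad\widehat{1_U}(y)=\mathbb E_z\big[1_U(z)(-1)^{\langle y,z\rangle}\big].$$

The term for $I=\emptyset$ is the product of the two densities. For $I\neq\emptyset$, each value of $v_I$ has probability at most $2^{1-b}$, so Cauchy–Schwarz and Parseval bound the term by $2^{(1-b)/2}$ in absolute value. If both densities are at least $\theta=2^{-b/8}$, the total relative error is at most $2^{r+1/2-b/4}=o(1)$. Hence $f$ is a $(K,\theta,2^{-1/8},2^{-r})$-ladder.

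*Applying Lemma 1.* When the two levels differ, the worse parse has $\mathrm P_\Theta$-probability at most $e^{-d}$. By (1), its posterior probability under $\mathrm P$ is at most $(\Delta+\log2)/d\le\frac13$. Thus $\mathrm P$ has margin 2 on the support of $Q$.

For small $c_2$ we have $m\le2^{b/16}$, so the exceptional set has density $O(n^2)2^{-b/16}=o(1)$. Both levels are at most $K/2$ with probability $\frac14$. Lemma 1 therefore gives a set $T$ with $Q(T)\ge\frac15$ and $\mathrm P(T)\le6\cdot2^{-K/4}(K+1)^2$. By (1), $\mathrm{KL}(Q\|\mathrm P)\ge K/40$ for large $K$. This is at least $c_2n/\Delta$ when $c_2$ is small. ■

**Corollary 1**
For the fixed grammar of Example 2 and all sufficiently small $\varepsilon$ and $\delta$, there is a language model with $O(1/(\varepsilon\delta))$ states for which every $(\varepsilon,\delta)$-simulation has

$$m\ge\exp\Big(\Omega\Big(\frac1{\varepsilon\delta\log(1/\delta)}\Big)\Big).$$

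**Proof 8**
Let $n$ be the largest multiple of three not exceeding $c_2/(2\varepsilon\delta)$, and put $\Delta=\delta n$. For small $\varepsilon$ and $\delta$, Theorem 5 applies, and its distribution $Q$ needs only $n+1$ states. A simulation meets the condition on posteriors and has $\mathrm{KL}(Q\|\mathrm P)\le\varepsilon n<c_2n/\Delta$. It must therefore violate the bound on $m$. ■

## 5. HMMs and Chain Models

The lower bounds use two analyses whose constituents cross. In a chain-structured conditional random field (CRF), all analyses have the same shape. Annotation can then keep the entire posterior at vanishing cost.

**Proposition 1**
Consider a chain CRF with nonnegative transition matrices $(T_a)_{a\in\Sigma}$, positive start and stop weights, and $Z_x>0$ for every string. Let $Q_n$ be the length-$n$ marginal of a stationary source. For every $\varepsilon>0$, there is an annotated hidden Markov model (HMM) with exactly the CRF's posterior and with $\limsup_n\frac1n\mathrm{KL}(Q_n\|\mathrm P_n)\le\varepsilon$.

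**Proof 9**
Let $\|T_x\|$ be the sum of the entries of the matrix product along $x$. It is submultiplicative and within constant factors of $Z_x$. Put $a_n=\mathbb E_{Q_n}\log\|T_x\|$ and $H_n=H(Q_n)$. Both sequences are subadditive, so $a_n/n$ and $H_n/n$ have limits $a$ and $\bar H$, and these are finite.

Let $Q'_L$ be the equal mixture of $Q_L$ and the uniform distribution. Divide the input into blocks of length $L$, and annotate each state with the current partial block. After a complete block $y$, multiply the weight by $Q'_L(y)/\|T_y\|$. These factors depend only on the input, so the posterior is unchanged. By submultiplicativity, the total weight at length $n$ is bounded independently of $n$. The Smith–Johnson conversion gives an HMM with

$$\mathrm{KL}(Q_n\|\mathrm P_n)\le\lfloor n/L\rfloor(H_L+\log2+a_L)-H_n-a_n+O_L(1).$$

After division by $n$, the right side tends to $(H_L+\log2+a_L)/L-\bar H-a$. This is below $\varepsilon$ for large $L$. ■

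The proposition covers the chain analogue of Example 1, in which two constant labelings compete with separate scores.

## 6. Practical Implications

Suppose that a treebank has uniformly random sentences of length $n$, with parses drawn from the posterior of Example 1. With unlimited data, conditional estimation recovers this posterior using three nonterminals. Now consider a PCFG that chooses its parse by a coin flip and its letters uniformly, with a suitable geometric length distribution. Its joint divergence from the treebank distribution is $O(\log n)$. By Theorem 3, every annotation of subexponential size with a fixed margin greater than one has joint divergence $\Omega(n)$. Joint likelihood thus prefers a parser that ignores the words to every uniformly confident parser of subexponential size. Short of exponential growth, state splitting does not reconcile the two criteria.

Theorem 2 shows that best-parse accuracy and perplexity need not conflict in this way when the language model is finite-state. The conflict concerns the probabilities attached to parses, which matter when a parser is used for sampling, for minimum-risk decoding, or as one stage in a larger system.

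These results have limits. The examples are artificial and the constants are small. The lower bounds require a guarantee on every sentence in the support of the language model, so they do not bound average parsing accuracy. We also leave open whether Theorem 4 holds when only a margin is required.

## 7. Related Work

The closest results are the equivalence theorems of Chi (1999), Abney, McAllester, and Pereira (1999), and Smith and Johnson (2007). Heigold et al. (2011) established posterior equivalence for further generative and log-linear models, and Agarwal and Thakkar (2026) studied local normalization of weighted automata over several semirings. These theorems preserve a joint distribution or a posterior. They do not prescribe a posterior and a sentence distribution independently. A tension between the two has been studied for conditional generative classifiers (Fetaya et al. 2020), and likelihood and parsing quality can rank neural PCFGs differently (Yamaki et al. 2026).

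Andreas et al. (2015) studied the related problem of making a log-linear model's normalizer nearly constant. They obtained upper bounds by shrinking the weights, and a lower bound on the variance of the log-normalizer for a fixed feature set. Theorems 1 and 2 use shrinking too, applied to the weights of skeletons. Our lower bounds allow exponentially many new latent states and require only a margin.

Martens and Medabalimi (2014) and Leland and Choi (2025) proved size lower bounds for probabilistic circuits that approximate a given joint distribution. Bounds of that kind do not give a linear loss here, since the joint distribution in Section 6 is within $\log2$ nats of a trivial grammar once the length is given.

Several of our tools are borrowed. Inequality (8) is a corruption bound in the tradition of Razborov (1992), proved by the information-theoretic method of Bar-Yossef et al. (2004) and Braverman and Moitra (2013). The function $g$ is the gadget of Göös and Pitassi (2014), and the positivity assertion of Lemma 2 is of the type studied by Frankl and Rödl (1987). Deleting small sets of rows is familiar from Impagliazzo and Williams (2010), and forcing weights to grow by alternation recalls Beigel (1994). Proof 6 is a weighted interchange argument (Ogden, Ross, and Winklmann 1985). Proof 7 uses the inner-product estimate of Chor and Goldreich (1988).

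## 8. Conclusion

A PCFG can reproduce the posterior of any WCFG, but it cannot always do so while remaining a good language model. Annotation preserves best parses at arbitrarily small cost in perplexity. It preserves posteriors approximately with $\exp(\tilde\Theta(1/\varepsilon\delta))$ indices. A fixed level of confidence, however, can carry a cost per word that even exponentially many indices reduce by no more than a constant factor.
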